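\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iden}{\mathrm{I}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\ex}{\mathfrak{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Limits on the robustness of quantum annealing protocols against time-varying coherent control errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherent control errors multiply the Hamiltonian of a quantum annealer by an unknown factor $1+\epsilon(\tau)$. Funcke and Berberich showed that errors with $\abs{\epsilon}\le\eh$ cause an infidelity of at most $\eh^2L^2$, where $L$ is the time integral of the norm of the Hamiltonian. We determine how small the worst-case infidelity can be made when $\eh<1$ and the error may vary arbitrarily in time. Every Hamiltonian protocol which moves a pure state in dimension $d$ by an angle $\theta$ has worst-case infidelity at least $\eh^2\sin^2\theta/(10\min\{d,1+L\})$. For $\eh\le1/2$ and $L$ above an absolute constant, an explicit two-local annealing problem on $N\ge3$ qubits attains this bound, with $d=2^N$, up to a constant factor. Hence, the best possible robustness improves with $L$ until it is limited by the dimension. Finally, over arbitrary time-dependent Hamiltonians with unrestricted $L$, and for fixed $\theta$ and $\eh$, the optimal worst-case infidelity is asymptotic to $\gamma^2\theta^2/(2d)$ as $d\to\infty$. Here, $\gamma$ is the expectile of the standard normal distribution at level $(1+\eh)/2$.
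\end{abstract}

\section{Introduction}

Quantum annealing (QA,~\cite{kadowaki,farhi}) prepares the ground state of a problem Hamiltonian by steering a quantum system along a path of Hamiltonians. On a real device, the strength of the applied Hamiltonian differs from the intended one. The resulting multiplicative perturbations are called coherent control errors. If they are constant in time, composite pulses can cancel them to leading order~\cite{levitt}. Much less is known if only a bound $\eh$ on their size is available.

Funcke and Berberich~\cite{funcke}, extending a result for circuits~\cite{berberich}, proved that $L=\int_0^T\norm{H(\tau)}_2\dd\tau$ is a Lipschitz bound for the final state as a function of the error signal. The infidelity is therefore at most $\eh^2L^2$, and they proposed to obtain robust protocols by penalizing $L$. Later guarantees cover more general errors and exploit averaging in the interaction picture~\cite{kosut,berberich2}. These results bound the infidelity from above. They leave open how far it can be reduced by a better analysis or a better protocol.

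In the converse direction, \cite{zeng,gaggioli} bound the time needed to cancel static errors to first order. The closest work to ours is that of Garc\'ia-Pintos et al.~\cite{garcia}. They consider uncorrelated random errors to leading perturbative order, and show that the average infidelity times the run time (or gate count) is bounded below in terms of the squared length of the path of the state. They also observe that slow adiabatic protocols can be more resilient than fast ones. Their inequality anticipates the dependence on $L$ found below. It does not cover errors of finite size, and it imposes no limit as the run time tends to infinity.

In this paper, we solve the worst-case problem for pure states of a closed system and arbitrarily time-varying errors with $\eh<1$. First, we prove that moving a state in dimension $d$ by an angle $\theta$ incurs an infidelity of at least $\eh^2\sin^2\theta/(10\min\{d,1+L\})$. In particular, in a given dimension there is a positive limit which no amount of time removes. Second, we construct a two-local annealing problem which attains this bound up to a constant factor, for $\eh\le1/2$ and $L$ above an absolute constant. Third, for arbitrary Hamiltonian paths with unrestricted $L$, we compute the exact constant as $d\to\infty$, at every error level $\eh<1$. None of these results uses an expansion in $\eh$. Both constructions distribute a transition over many frequencies, an idea familiar from spread-spectrum communication under jamming~\cite{pickholtz}.

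Section~\ref{sec:setup} defines the problem. Section~\ref{sec:lower} states the lower bound and its consequences for regularization. The matching annealing protocol is given in Section~\ref{sec:example} and the exact constant in Section~\ref{sec:constant}. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Quantum annealing and worst-case infidelity}\label{sec:setup}

A \emph{protocol} in dimension $d\ge2$ consists of a unit vector $x^0\in\C^d$ and a bounded measurable path $H(\tau)$, $\tau\in[0,T]$, of Hermitian matrices. In QA, $x^0$ is the ground state of a mixer Hamiltonian $B$, and
\begin{equation}
 H(\tau)=u(\tau)B+(1-u(\tau))C,\qquad u(\tau)\in[0,1], \label{eq:qa}
\end{equation}
where $C$ is the problem Hamiltonian. Bang-bang protocols are the case $u(\tau)\in\{0,1\}$. We write $\norm{\cdot}_2$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm.

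\paragraph{Coherent control error~\cite{funcke}.}
Fix $0<\eh<1$. An error signal is a measurable function $\epsilon:[0,T]\to[-\eh,\eh]$. It produces the trajectory
\begin{equation}
 \dot x_\epsilon(\tau)=-\di(1+\epsilon(\tau))H(\tau)x_\epsilon(\tau),\qquad x_\epsilon(0)=x^0. \label{eq:dyn}
\end{equation}
The nominal trajectory is $x_0$.

\paragraph{Infidelity, angle and action.}
To each protocol, we associate
\begin{align}
 P&=\sup_\epsilon\Big(1-\abs{\langle x_\epsilon(T),x_0(T)\rangle}^2\Big),\\
 \theta&=\arccos\abs{\langle x^0,x_0(T)\rangle},\qquad L=\int_0^T\norm{H(\tau)}_2\,\dd\tau .
\end{align}
We call $P$ the worst-case infidelity and $L$ the action. The angle $\theta\in[0,\pi/2]$ measures how far the protocol moves the state. It must enter any lower bound, since $H=0$ gives $P=0$.

In this notation, the fidelity bound of~\cite{funcke} implies $P\le\eh^2L^2$. A constant rotation of one qubit essentially attains this value when $\eh L$ is small. Our question concerns the best protocols with a given action rather than the worst ones.

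\section{A limit on the robustness of all protocols}\label{sec:lower}

\paragraph{Lower bound on the infidelity.}
\emph{For every protocol and every $0<\eh<1$, it holds that}
\begin{equation}
 P\ \ge\ \frac{\eh^2\sin^2\theta}{10\,\min\{d,\,1+L\}}. \label{eq:floor}
\end{equation}

The bound in terms of $L$ is proved in Appendix~\ref{apx:action}, by choosing the sign of the error at random on suitable time intervals and tracking the loss of purity.

The bound in terms of $d$, proved in Appendix~\ref{apx:dimension}, must hold for arbitrarily long protocols and uses a different idea. Pick a random observable and let the error maximize its expectation value. The error can speed up the evolution while this value rises and slow it down while it falls. By unitary invariance, rises and falls balance on average over the observable, so any motion of the state yields a net gain. This gain measures the width of the set of reachable states.

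\begin{remark}
Any Lipschitz bound $\ell$ for $\epsilon\mapsto x_\epsilon(T)$ in the supremum norm gives $P\le\ell^2\eh^2$. Thus, no refinement of the analysis in~\cite{funcke} can produce a Lipschitz bound below $\sin\theta/\sqrt{10\min\{d,1+L\}}$, for any protocol.
\end{remark}

\paragraph{Preparation of a target state.}
Let $x_\star$ be a unit vector at angle $\theta_\star$ from $x^0$, and put $P_\star=\sup_\epsilon(1-\abs{\langle x_\epsilon(T),x_\star\rangle}^2)$. The sine of the angle is a metric on pure states, see~\eqref{eq:metric}. Hence, $\sqrt P\le2\sqrt{P_\star}$ and $\sin\theta\ge\sin\theta_\star-\sqrt{P_\star}$. Since $(2\sqrt{10}+1)^2<54$, inequality~\eqref{eq:floor} gives
\begin{equation}
 P_\star\ \ge\ \frac{\eh^2\sin^2\theta_\star}{54\,\min\{d,\,1+L\}}. \label{eq:target}
\end{equation}
If $x_\star$ is the unique ground state of $C$, the worst-case cost exceeds the ground state energy by at least $P_\star$ times the spectral gap. This includes the Ising models of~\cite{funcke} whose ground state is unique up to a global spin flip, by restriction to the flip-symmetric subspace.

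\paragraph{Consequence for regularization.}
The cost function of~\cite{funcke} is $\langle x_0(T),Cx_0(T)\rangle+\zeta L$ with $\zeta>0$. Suppose that the end time is free, an extension suggested there. A protocol which is at least as good as doing nothing satisfies $\zeta L\le2\norm{C}_2$. By~\eqref{eq:target}, it then satisfies
\begin{equation}
 P_\star\ \ge\ \frac{\eh^2\sin^2\theta_\star}{54}\,\frac{\zeta}{\zeta+2\norm{C}_2}. \label{eq:reg}
\end{equation}
The regularization thus creates a limit of its own, which does not decrease with the dimension. This does not contradict the improvements observed in~\cite{funcke}, which compare particular protocols at a fixed end time.

\section{Annealing protocols attaining the limit}\label{sec:example}

We now show that both terms in~\eqref{eq:floor} have the correct order, already within the class~\eqref{eq:qa}. Consider $N=n+2\ge3$ qubits. On the first $n$ of them, define
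\begin{equation}
 G=\frac12\Big(\Iden+\frac1n\sum_{j=1}^n\sigma_j^x\Big),\qquad D=\sum_{j=1}^n2^{-j-1}\sigma_j^z .
\end{equation}
With $\sigma^\varphi=\cos\varphi\,\sigma^x+\sin\varphi\,\sigma^z$, let
\begin{equation}
 B_\varphi=-\tfrac12\big(\sigma_{N-1}^\varphi+\sigma_N^\varphi\big)G+\tfrac12\big(\sigma_{N-1}^\varphi-\sigma_N^\varphi\big)D .
\end{equation}
For a parameter $\alpha\in(0,\pi)$, we take the two-local Hamiltonians $B=B_0$ and $C=B_\alpha$.

On the four joint eigenspaces of $\sigma_{N-1}^x$ and $\sigma_N^x$, the mixer acts as $-G$, $G$, $D$ and $-D$. The eigenvalues of $G$ are $0,1/n,\dots,1$, the last one being simple. Those of $D$ are $2^n$ points in $(-1/2,1/2)$, symmetric about zero and with spacing $2^{-n}$. Therefore, $\norm{B}_2=1$, the unique ground state is $\psi=\ket{+}^{\otimes N}$, and the gap is at least $1/N$. Moreover,
\begin{equation}
 B_\varphi=\de^{\di\varphi A}B\,\de^{-\di\varphi A},\qquad A=\tfrac12\big(\sigma_{N-1}^y+\sigma_N^y\big). \label{eq:rot}
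\end{equation}
The ground state of $C$ is thus $\de^{\di\alpha A}\psi$, and its overlap with $\psi$ is $\cos^2(\alpha/2)$.

We have $uB+(1-u)C=RB_\varphi$, where $R\de^{\di\varphi}=u+(1-u)\de^{\di\alpha}$ and $\cos(\alpha/2)\le R\le1$. The angle $\varphi$ increases from $0$ to $\alpha$ as $u$ decreases from $1$ to $0$. Given $L$, we define a smooth monotone schedule $u(\tau)$ by
\begin{equation}
 \varphi(t)=\alpha\sin^2\frac{\pi t}{2L},\qquad t\in[0,L],\qquad \dd t=R\,\dd\tau . \label{eq:schedule}
\end{equation}
Its action is exactly $L$.

\paragraph{Matching annealing protocol.}
\emph{There is an absolute constant $c$ such that the following holds for all $N\ge3$, $\alpha\in(0,\pi)$, $L\ge1$ and $0<\eh<1$. The nominal final state of the protocol~\eqref{eq:schedule} is, up to a phase, within distance $c\alpha/L$ of the ground state of $C$, and}
\begin{equation}
 P\ \le\ c\,\frac{\eh^2\alpha^2}{1-\eh}\Big(\frac1{2^N}+\frac1L\Big). \label{eq:example}
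\end{equation}

The proof is given in Appendix~\ref{apx:example}. The direction $A\psi$ in which the ground state moves is spread evenly over $2^n$ excitation energies. An error must resonate with one of them to cause a transition, and a bounded signal has only a bounded amount of power to share among them.

The first assertion gives $\sin\theta\ge\sin(\alpha/2)-c\alpha/L\ge\alpha/4$ once $L$ exceeds an absolute constant. For such $L$ and $\eh\le1/2$, the bounds~\eqref{eq:floor} and~\eqref{eq:example} agree up to an absolute constant factor.

\begin{remark}
Let $\alpha=\pi/2$ and $\eh\le1/2$. For sufficiently large $L$, this protocol prepares the ground state of $C$ with $P_\star=O(\eh^22^{-N})$. By~\eqref{eq:reg}, regularization with free end time and any fixed $\zeta>0$ misses this value by a factor of order at least $2^N$. On the other hand,~\eqref{eq:target} shows that such accuracy requires an action of order at least $2^N$.
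\end{remark}

\section{Optimal robustness in large dimension}\label{sec:constant}

If the action is unrestricted and any Hamiltonian path is allowed, the constant can be determined. Let $P_{\mathrm{opt}}(d,\theta,\eh)$ be the infimum of $P$ over all protocols in dimension $d$ with angle $\theta$. For a standard normal random variable $Z$, let $\gamma$ be the unique solution of
\begin{equation}
 \gamma=\eh\;\E\abs{Z+\gamma}. \label{eq:gamma}
\end{equation}
This is the expectile~\cite{newey} of $Z$ at level $(1+\eh)/2$.

\paragraph{Exact constant.}
\emph{For all fixed $\theta\in(0,\pi/2]$ and $0<\eh<1$, it holds that}
\begin{equation}
 \lim_{d\to\infty}d\,P_{\mathrm{opt}}(d,\theta,\eh)=\frac{\gamma^2\theta^2}{2}. \label{eq:exact}
\end{equation}

For small errors, $\gamma=\sqrt{2/\pi}\,\eh+O(\eh^3)$, so the limit is $\eh^2\theta^2/\pi$ to leading order. It diverges as $\eh\to1$, where the error can stop the evolution.

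The lower bound in~\eqref{eq:exact} is derived in Appendix~\ref{apx:dimension} and the upper bound in Appendix~\ref{apx:optimal}. The expectile appears because the error weights favorable and unfavorable parts of an oscillation by different factors. The optimal construction differs from that of Section~\ref{sec:example}, since with an even spread over all frequencies the error gains a constant factor by concentrating on one of them. We remove this gain by using groups of frequencies of many different sizes in turn.

\section{Conclusion}\label{sec:conclusion}

We determined how robustly a pure state can be moved under arbitrarily time-varying coherent control errors. The worst-case infidelity is at least of order $\eh^2\sin^2\theta/\min\{d,1+L\}$. A two-local annealing problem attains this order for $\eh\le1/2$ and $L$ above a constant. For unrestricted Hamiltonian paths, we also found the exact constant in large dimension.

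The action therefore plays two roles. A small action limits the damage which an error can do, as shown in~\cite{funcke}, but a large action is necessary to push the infidelity far below $\eh^2\sin^2\theta$. At bounded Hamiltonian strength, a large action means a long run time. This gives a quantitative form to the conflict with decoherence anticipated in~\cite{funcke}.

Our example was designed for robustness and does not encode a hard optimization problem. For a given pair $B,C$, such as a transverse-field Ising model, the bound~\eqref{eq:floor} holds but need not be attained. We have also not determined whether the constant in~\eqref{eq:exact} can be reached with two Hamiltonians, or the optimal constant when $L\ll d$.

\begin{thebibliography}{99}\small
\bibitem{kadowaki} T. Kadowaki and H. Nishimori. Quantum annealing in the transverse Ising model. \emph{Phys. Rev. E} 58 (1998), 5355.
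\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Quantum computation by adiabatic evolution. arXiv:quant-ph/0001106.
\bibitem{levitt} M. H. Levitt. Composite pulses. \emph{Prog. Nucl. Magn. Reson. Spectrosc.} 18 (1986), 61.
\bibitem{funcke} N. Funcke and J. Berberich. Robustness of optimal quantum annealing protocols. arXiv:2408.06782.
\bibitem{berberich} J. Berberich, D. Fink and C. Holm. Robustness of quantum algorithms against coherent control errors. \emph{Phys. Rev. A} 109 (2024), 012417.
\bibitem{kosut} R. L. Kosut, D. A. Lidar and H. Rabitz. A fundamental bound for robust quantum gate control. arXiv:2507.01215.
\bibitem{berberich2} J. Berberich, T. Fellner, R. L. Kosut and C. Holm. Robustness of quantum algorithms: Worst-case fidelity bounds and implications for design. arXiv:2509.08481.
\bibitem{zeng} J. Zeng and X.-H. Deng. Fundamental costs of noise-robust quantum control: Speed limits and complexity. arXiv:2510.07183.
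\bibitem{gaggioli} L. Balada Gaggioli. Time-optimal robust quantum control for partially known errors. arXiv:2610.21596.
\bibitem{garcia} L. P. Garc\'ia-Pintos, T. O'Leary, T. Biswas, J. Bringewatt, L. Cincio, L. T. Brady and Y.-K. Liu. Resilience-runtime tradeoff relations for quantum algorithms. arXiv:2408.02764.
\bibitem{pickholtz} R. L. Pickholtz, D. L. Schilling and L. B. Milstein. Theory of spread-spectrum communications: A tutorial. \emph{IEEE Trans. Commun.} 30 (1982), 855.
\bibitem{newey} W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica} 55 (1987), 819.
\bibitem{bellini} F. Bellini, B. Klar, A. M\"uller and E. Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54 (2014), 41.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{davidson} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1. North-Holland, 2001.
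\bibitem{jansen} S. Jansen, M.-B. Ruskai and R. Seiler. Bounds for the adiabatic approximation with applications to quantum computation. \emph{J. Math. Phys.} 48 (2007), 102111.
\bibitem{berry} M. V. Berry. Transitionless quantum driving. \emph{J. Phys. A} 42 (2009), 365303.
\bibitem{goldstein} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38 (2010), 1672.
\end{thebibliography}

\appendix

\section{Technical preliminaries}\label{apx:prelim}

Since $H$ is bounded, $x_\epsilon(T)$ depends continuously on $\epsilon$ in the $L^1$ norm. The value of $P$ is therefore unchanged if only piecewise constant errors, or only the errors admitted in~\cite{funcke}, are considered.

\paragraph{Density matrices.}
We regard the Hermitian matrices as a real Euclidean space with inner product $\tr(XY)$. The matrix $\rho_\epsilon=x_\epsilon x_\epsilon^\dagger$ solves $\dot\rho_\epsilon=(1+\epsilon)\mathcal A\rho_\epsilon$, where $\mathcal A(\tau)=-\di[H(\tau),\cdot\,]$ is skew-symmetric and has operator norm at most $2\norm{H(\tau)}_2$. All transition maps are thus orthogonal. We denote those for the constant errors $\pm\eh$ by $\Phi_\pm(t',t)$. For unit vectors $x,y$,
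\begin{equation}
 \|xx^\dagger-yy^\dagger\|_F^2=2\big(1-\abs{\langle x,y\rangle}^2\big). \label{eq:metric}
\end{equation}
An error may be switched off at time $t$, after which the distance to the nominal state stays constant. Hence,
\begin{equation}
 \norm{\rho_\epsilon(t)-\rho_0(t)}_F\le\sqrt{2P}\qquad\text{for all $\epsilon$ and all $t\in[0,T]$.} \label{eq:tube}
\end{equation}

\paragraph{Expectiles.}
Let $\chi(y)=y-\eh\abs y$. This function is increasing with slopes $1\pm\eh$, positively homogeneous and superadditive. Checking both signs of $y$ shows that, for $\abs\epsilon\le\eh$,
\begin{equation}
 \chi(y+\eh\abs y)=(1-\eh^2)y,\qquad (1+\epsilon)\chi(y)\le(1-\eh^2)y. \label{eq:chi}
\end{equation}
For an integrable random variable $X$, let $\ex(X)$ be the unique $\lambda$ with $\E\chi(X+\lambda)=0$. Then $\ex(Z)=\gamma$. We recall some standard properties, compare~\cite{bellini}. By definition, $\ex(X)\le\lambda$ if and only if $\E\chi(X+\lambda)\ge0$, and $\ex(X+w)=\ex(X)-w$ for constants $w$. The properties of $\chi$ make $\ex$ positively homogeneous and subadditive. For $\lambda\ge0$, we have $\E\chi(X+\lambda)\ge(1-\eh)\lambda-2\E\abs X$. Together with subadditivity, this gives
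\begin{equation}
 \ex(X)\le\ex(Y)+\kappa\,\E\abs{X-Y},\qquad \kappa=\frac2{1-\eh}. \label{eq:exlip}
\end{equation}

\section{Derivation of the bound~\eqref{eq:floor} in terms of the action}\label{apx:action}

Fix $\delta>0$, and let $t_0=0$ and $m_0=\rho_0(0)$. Given $t_j<T$ and $m_j$, define
\[
 y_\pm(t)=\Phi_\pm(t,t_j)m_j,\qquad \Delta(t)=y_+(t)-y_-(t).
\]
Let $t_{j+1}$ be the first time at which $\norm\Delta_F=\delta$, or $T$ if there is none. Put $m_{j+1}=\frac12(y_+(t_{j+1})+y_-(t_{j+1}))$. By the parallelogram law,
\[
 \norm{m_{j+1}}_F^2=\norm{m_j}_F^2-\tfrac14\norm{\Delta(t_{j+1})}_F^2 .
\]
The construction therefore reaches $T$ after a finite number $k$ of steps, with $(k-1)\delta^2/4\le1-\norm{m_k}_F^2$.

By linearity, $m_k$ is the average of $\rho_\epsilon(T)$ over the $2^k$ errors which equal $\eh$ or $-\eh$ on each interval $[t_j,t_{j+1})$. Consequently, $\norm{m_k}_F\ge\tr(m_k\rho_0(T))\ge1-P$ and $\norm{m_k-\rho_0(T)}_F\le\sqrt{2P}$. We obtain
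\begin{equation}
 k\le1+\frac{8P}{\delta^2},\qquad \norm{m_k-m_0}_F\ge\sqrt2\,\big(\sin\theta-\sqrt P\big). \label{eq:steps}
\end{equation}

Next, $\dot y_\pm=(1\pm\eh)\mathcal Ay_\pm$ implies
\[
 \dot\Delta-\eh(\dot y_++\dot y_-)=(1-\eh)\dot y_+-(1+\eh)\dot y_-=(1-\eh^2)\mathcal A\Delta .
\]
Integration over one step yields
\[
 2\eh\,(m_{j+1}-m_j)=\Delta(t_{j+1})-(1-\eh^2)\int_{t_j}^{t_{j+1}}\mathcal A\Delta\,\dd t .
\]
Since $\norm\Delta_F\le\delta$ throughout, summing over $j$ and using~\eqref{eq:steps} gives
\[
 2\sqrt2\,\eh\big(\sin\theta-\sqrt P\big)\le\delta(k+2L)\le\delta(1+2L)+\frac{8P}\delta .
\]
The infimum of the right-hand side over $\delta$ is $4\sqrt{2P(1+2L)}$. By the Cauchy--Schwarz inequality,
\[
 \eh\sin\theta\le\big(1+2\sqrt{1+2L}\big)\sqrt P\le\sqrt{10(1+L)P},
\]
as claimed.

\section{Derivation of the lower bounds in terms of the dimension}\label{apx:dimension}

Let $\Xi$ be a standard Gaussian vector in the space of Hermitian matrices. Consider the support function of the reachable set,
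\[
 h_t(\xi)=\sup_\epsilon\tr\big(\xi\rho_\epsilon(t)\big),
\]
which is convex and $1$-Lipschitz in $\xi$.

\paragraph{Growth of the reachable set.}
We claim that
\begin{equation}
 \E\,\chi\big(h_{t'}(\Xi)-h_t(\Xi)\big)\ge0\qquad\text{for all }0\le t\le t'\le T. \label{eq:growth}
\end{equation}
Suppose first that $\eta=t'-t$ is small, and put $\mathcal S=\int_t^{t'}\mathcal A\,\dd\tau$. Then $\Phi_\pm(t',t)=\Iden+(1\pm\eh)\mathcal S+O(\eta^2)$, uniformly in $t$. At almost every $\xi$, the function $h_t$ is differentiable, and $\nabla h_t(\xi)$ is the maximizer in the closure of the reachable set. Applying the better of the two maps $\Phi_\pm$ to this maximizer gives
\[
 h_{t'}(\xi)-h_t(\xi)\ge f(\xi)+\eh\abs{f(\xi)}-O(\eta^2)\norm\xi_F,\qquad f(\xi)=\tr\big(\xi\,\mathcal S\nabla h_t(\xi)\big).
\]
Since $\mathcal S$ is skew-symmetric, $\E h_t(\de^{-s\mathcal S}\Xi)$ does not depend on $s$. Its derivative at $s=0$ is $\E f(\Xi)$ by dominated convergence, so $\E f(\Xi)=0$. By the first identity in~\eqref{eq:chi}, the left-hand side of~\eqref{eq:growth} is at least $-O(\eta^2)$.

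For general $t<t'$, divide $[t,t']$ into $k$ equal parts. By superadditivity of $\chi$, the left-hand side of~\eqref{eq:growth} is at least $-O(1/k)$. Letting $k\to\infty$ proves the claim.

\paragraph{Width of the reachable set.}
Let $r_t=h_t(\Xi)-\tr(\Xi\rho_0(t))$ and $w_t=\E r_t$, so that $r_0=0$. By~\eqref{eq:tube}, $r_t$ is a $\sqrt{2P}$-Lipschitz function of $\Xi$. The Gaussian Poincar\'e inequality~\cite{blm} bounds the variance of such a function by its squared Lipschitz constant. Thus,
\begin{equation}
 \E\abs{r_t-w_t}\le\sqrt{2P}. \label{eq:poincare}
\end{equation}

Write $x=x_0(T)$ and $x_\epsilon(T)=ax+b$, with $b\perp x$ and $\norm b_2^2=1-\abs a^2\le P$. Expanding the quadratic form gives
\[
 r_T\le2\sqrt P\,\|(\Iden-xx^\dagger)\Xi x\|_2+P\big(\norm\Xi_2-\langle x,\Xi x\rangle\big).
\]
Here, $\E\|(\Iden-xx^\dagger)\Xi x\|_2^2=d-1$ and $\E\langle x,\Xi x\rangle=0$. Further, $\Xi$ is distributed as $\frac12((1+\di)\Gamma+(1-\di)\Gamma^\top)$, where $\Gamma$ is a real $d\times d$ matrix with independent standard normal entries. The bound $\E\norm\Gamma_2\le2\sqrt d$ from~\cite{davidson} gives $\E\norm\Xi_2\le3\sqrt d$. Hence,
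\begin{equation}
 w_T\le2\sqrt{(d-1)P}+3\sqrt d\,P. \label{eq:width}
\end{equation}

\paragraph{Proof of~\eqref{eq:floor}.}
By~\eqref{eq:metric}, we have $h_T(\Xi)-h_0(\Xi)=\sqrt2\sin\theta\,Z+r_T$ with $Z$ standard normal. From~\eqref{eq:growth}, \eqref{eq:poincare} and the symmetry of $Z$,
\[
 w_T\ge\eh\,\E\big|\sqrt2\sin\theta\,Z+w_T\big|-\sqrt{2P}\ge\frac2{\sqrt\pi}\,\eh\sin\theta-\sqrt{2P}.
\]
We may assume $P\le1/(10d)$, since otherwise the bound in terms of $d$ is immediate. Then $3\sqrt{dP}+\sqrt2\le\sqrt6$, and~\eqref{eq:width} yields
\[
 \eh\sin\theta\le\big(2\sqrt{d-1}+\sqrt6\big)\sqrt P\le\sqrt{10\,d\,P}.
\]
Together with Appendix~\ref{apx:action}, this proves~\eqref{eq:floor}.

\paragraph{Proof of the lower bound in~\eqref{eq:exact}.}
Fix $k\ge1$. Choose $0=t_0<\dots<t_k=T$ such that $x_0(t_j)$ has angle $j\theta/k$ from $x^0$. By the triangle inequality, consecutive states have an angle in $[\theta/k,\pi/2]$. Therefore,
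\[
 h_{t_{j+1}}(\Xi)-h_{t_j}(\Xi)=s_jZ_j+r_{t_{j+1}}-r_{t_j},\qquad s_j\ge\sqrt2\sin(\theta/k),
\]
with $Z_j$ standard normal. By~\eqref{eq:growth}, the value of $\ex$ at this random variable is at most zero. Using~\eqref{eq:exlip} and~\eqref{eq:poincare}, we obtain
\[
 s_j\gamma-(w_{t_{j+1}}-w_{t_j})=\ex\big(s_jZ_j+w_{t_{j+1}}-w_{t_j}\big)\le2\kappa\sqrt{2P}.
\]
Summing over $j$ and inserting~\eqref{eq:width} gives
\[
 \sqrt2\,\gamma k\sin(\theta/k)\le2\sqrt{dP}+3\sqrt d\,P+2k\kappa\sqrt{2P}.
\]
Along any sequence of protocols with $d\to\infty$ and $dP$ bounded, the last two terms vanish. Thus, $\liminf_{d\to\infty}dP_{\mathrm{opt}}\ge\frac12\gamma^2k^2\sin^2(\theta/k)$. It remains to let $k\to\infty$.

\section{Proof that the annealing protocol satisfies~\eqref{eq:example}}\label{apx:example}

In this appendix, $c$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We use the time $t\in[0,L]$ from~\eqref{eq:schedule}, in which the Hamiltonian is $B_{\varphi(t)}$. This change of time preserves the set of error signals.

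Put $s(t)=\int_0^t(1+\epsilon)\,\dd t'$ and $\tilde B=B+\Iden$, and write $x_\epsilon=\de^{\di s}\de^{\di\varphi A}y_\epsilon$. By~\eqref{eq:rot},
\begin{equation}
 \dot y_\epsilon=-\di\big[(1+\epsilon)\tilde B+\dot\varphi A\big]y_\epsilon,\qquad y_\epsilon(0)=\psi . \label{eq:frame}
\end{equation}
We have $\tilde B\psi=0$, $\norm A_2=1$, $\dot\varphi(0)=0$, $\int_0^L\abs{\dot\varphi}\dd t=\alpha$, and $|\varphi^{(k)}|\le c\alpha/L^k$ for $k=1,2,3$. Moreover,
\[
 A\psi=-\tfrac\di2\,\ket+^{\otimes n}\otimes\big(\ket{-+}+\ket{+-}\big).
\]
This vector lies in the subspaces on which $\tilde B=\Iden\pm D$. It has squared norm $2^{-n-1}$ in the eigenspace of each of $2^n$ eigenvalues $\omega\in(1/2,3/2)$ of $\tilde B$, and these eigenvalues have spacing $2^{-n}$. In particular, $A\psi=\tilde B\psi'$ for some $\psi'$ with $\norm{\psi'}_2\le2$.

\paragraph{The nominal trajectory.}
We integrate by parts as in proofs of the adiabatic theorem~\cite{jansen}. Let $\Psi(t,t')$ be the unitary transition matrix of~\eqref{eq:frame} for $\epsilon=0$. Since $\partial_{t'}\Psi=\di\Psi(\tilde B+\dot\varphi(t')A)$, we have $\Psi A\psi=-\di\,\partial_{t'}\Psi\psi'-\dot\varphi(t')\Psi A\psi'$. Hence, for every continuously differentiable $f:[0,L]\to\R$,
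\begin{equation}
 \norm{\int_0^tf(t')\Psi(t,t')A\psi\,\dd t'}_2\le c\Big(\sup\abs f+\int_0^L|\dot f|\,\dd t'\Big). \label{eq:parts}
\end{equation}
Variation of constants gives $y_0(t)-\psi=-\di\int_0^t\dot\varphi\,\Psi A\psi\,\dd t'$. By~\eqref{eq:parts},
\begin{equation}
 \norm{y_0(t)-\psi}_2\le c\alpha/L, \label{eq:adiabatic}
\end{equation}
which proves the assertion on the nominal final state.

The vector $w=(\tilde B+\dot\varphi A)y_0$ solves $\dot w=-\di(\tilde B+\dot\varphi A)w+\ddot\varphi Ay_0$ with $w(0)=0$. Thus,
\[
 w(t)=\int_0^t\ddot\varphi\,\Psi A\psi\,\dd t'+\int_0^t\ddot\varphi\,\Psi A(y_0-\psi)\,\dd t' .
\]
Both terms are $O(\alpha/L^2)$, by~\eqref{eq:parts} and~\eqref{eq:adiabatic}, respectively. Using~\eqref{eq:adiabatic} once more,
\begin{equation}
 \tilde By_0=-\dot\varphi A\psi+O(\alpha/L^2). \label{eq:source}
\end{equation}

\paragraph{The perturbed trajectory.}
By~\eqref{eq:frame} and~\eqref{eq:source}, the difference $z=y_\epsilon-y_0$ solves
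\[
 \dot z=-\di\big[(1+\epsilon)\tilde B+\dot\varphi A\big]z+\di\epsilon\dot\varphi A\psi+O(\eh\alpha/L^2),\qquad z(0)=0.
\]
Let $v$ solve $\dot v=-\di(1+\epsilon)\tilde Bv+\di\epsilon\dot\varphi A\psi$ with $v(0)=0$. Then $z-v$ obeys the unitary dynamics~\eqref{eq:frame} with the source term $-\di\dot\varphi Av+O(\eh\alpha/L^2)$. Therefore,
\begin{equation}
 \norm{z(L)}_2\le(1+\alpha)\sup_t\norm{v(t)}_2+c\,\eh\alpha/L. \label{eq:zv}
\end{equation}
Regard $f=\epsilon\dot\varphi/(1+\epsilon)$ as a function of $s$. The spectral decomposition of $A\psi$ gives
\[
 \norm{v(t)}_2^2=2^{-n-1}\sum_\omega\abs{\int_0^{s(t)}f(s)\,\de^{\di\omega s}\,\dd s}^2 .
\]
The functions $\de^{\di\omega s}$ are orthogonal on every interval of length $2\pi2^n$. We cover $[0,s(t)]\subset[0,2L]$ by consecutive intervals of this length, apply Bessel's inequality on each, and combine them by the Cauchy--Schwarz inequality. This yields
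\[
 \norm{v(t)}_2^2\le2^{-n-1}\big(2L+2\pi2^n\big)\int_0^L\frac{\epsilon^2\dot\varphi^2}{1+\epsilon}\,\dd t'\le c\,\frac{\eh^2\alpha^2}{1-\eh}\Big(\frac1{2^n}+\frac1L\Big).
\]
The infidelity between $x_\epsilon$ and $x_0$ at the end of the protocol is at most $\norm{z(L)}_2^2$. Since $L\ge1$ and $2^N=4\cdot2^n$, inequality~\eqref{eq:zv} proves~\eqref{eq:example}.

\section{Proof that the constant in~\eqref{eq:exact} is attained}\label{apx:optimal}

Fix an integer $K\ge2$. For $d>2^K$, let $n$ be the largest multiple of $2^K$ below $d$. We work in $\C\oplus\C^n\subset\C^d$, write its elements as $y=(a,b)$, and start in $e_0=(1,0)$. In this appendix, $c$ denotes constants depending only on $K$ and $\eh$.

\paragraph{The protocol.}
For each level $j=1,\dots,K$, divide $\{1,\dots,n\}$ into $2^j$ consecutive blocks of equal size. To a block of level $j$, assign the weight $1/(K2^j)$ and the unit vector which equals $\sqrt{2^j/n}$ on the block and zero elsewhere. List these vectors as $g_1,\dots,g_M$, level by level and from left to right, and call their weights $p_1,\dots,p_M$. The weights sum to one, and all entries of the vectors are at most $c/\sqrt n$. With $g_{M+1}=g_1$, consecutive vectors have disjoint supports.

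The protocol consists of $n$ cycles. Each cycle runs, for $m=1,\dots,M$, through the two stages
\begin{align*}
 \text{move:}\quad&\Omega=g_me_0^\dagger-e_0g_m^\dagger,&&\beta=\theta p_m/n,\\
 \text{turn:}\quad&\Omega=g_mg_{m+1}^\dagger-g_{m+1}g_m^\dagger,&&\beta=\pi/2.
\end{align*}
A stage lasts for the time $\beta/\nu$, where $\nu>0$ will be chosen small. Let $\Lambda=\operatorname{diag}(0,\omega_1,\dots,\omega_n)$ with rationally independent $\omega_k$, and define
\[
 \dot W=\nu W\Omega,\quad W(0)=\Iden,\qquad H=W(\Lambda+\di\nu\Omega)W^\dagger .
\]
The term involving $\Omega$ is a counterdiabatic drive~\cite{berry}. The vector $y=W^\dagger x_\epsilon$ solves
\begin{equation}
 \dot y=-\di(1+\epsilon)\Lambda y+\epsilon\nu\Omega y. \label{eq:y}
\end{equation}
The nominal state is thus $We_0$, and the infidelity is $r^2$ with $r=\norm b_2$.

A move rotates the pair $(We_0,Wg_m)$ by the angle $\beta$ in its own plane. A turn fixes $We_0$ and makes the new vector $Wg_{m+1}$ equal to the old vector $Wg_m$. The nominal state therefore follows one great circle, and its total angle is exactly $\theta$.

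\paragraph{An estimate for the coupling vectors.}
Let $\vartheta_1,\dots,\vartheta_n$ be independent uniform phases. For $z\in\R^n$, define
\[
 \mathcal E(z)=\ex\Big(\sum_kz_k\cos\vartheta_k\Big).
\]
By Appendix~\ref{apx:prelim} and the symmetry of the sum, $\mathcal E$ is a seminorm with $\mathcal E(z)\le\kappa\norm z_2$. Denoting the entrywise product by $\circ$, we claim that
\begin{equation}
 \sum_mp_m\,\mathcal E(g_m\circ v)\le\Big(\frac\gamma{\sqrt2}+\eta_K\Big)\frac{\norm v_2}{\sqrt n}\qquad\text{for all }v\in[0,\infty)^n, \label{eq:spread}
\end{equation}
where $\eta_K$ is independent of $n$ and tends to zero as $K\to\infty$.

To prove this, let $\norm v_2=1$, draw $m$ with probability $p_m$, and put $z=\sqrt n\,g_m\circ v$. For each level $j$, the index $k$ lies in a drawn block of that level with probability $1/(K2^j)$, and then $z_k=2^{j/2}v_k$. Each level thus contributes $v_k^2/K$ to $\E z_k^2$, and $\E\norm z_2^2=1$. Split $z=z^{(1)}+z^{(2)}+z^{(3)}$ into the entries below $1/K$, those in $[1/K,K]$, and those above $K$.

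For the large entries, $\|z^{(3)}\|_2\le\sum_kz_k^{(3)}\le\norm z_2^2/K$, so $\E\|z^{(3)}\|_2\le1/K$. For each $k$, at most $1+4\log_2K$ levels satisfy $2^{j/2}v_k\in[1/K,K]$. Hence, $\E\|z^{(2)}\|_2^2\le(1+4\log_2K)/K$.

For the small entries, we use the mean central limit theorem~\cite{goldstein}: a sum of independent centered variables $X_k$ with total variance $s^2>0$ can be coupled with $sZ$ such that the expected distance is at most $s^{-2}\sum_k\E\abs{X_k}^3$. For fixed $m$ and $X_k=z_k^{(1)}\cos\vartheta_k$, this distance is at most $1/K$, and $s\le\norm z_2/\sqrt2$. By~\eqref{eq:exlip}, $\mathcal E(z^{(1)})\le\gamma\norm z_2/\sqrt2+\kappa/K$. Adding the three parts and using $\E\norm z_2\le1$ proves~\eqref{eq:spread} with
\[
 \eta_K=\kappa\Big(\frac2K+\sqrt{\frac{1+4\log_2K}K}\Big).
\]

\paragraph{Averaging.}
For a continuous function $F$ on the unit sphere, let $\bar F(a,b)=\E F(a,(\de^{\di\vartheta_k}b_k)_k)$. For fixed $n$ and $F$, and uniformly over all stages and all error signals,
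\begin{equation}
 \nu\int_{\text{stage}}(1+\epsilon)\,(F-\bar F)(y)\,\dd\tau\to0\qquad\text{as }\nu\to0. \label{eq:average}
\end{equation}
Indeed, $S^{-1}\int_0^SF(\de^{-\di\Lambda s}y)\,\dd s\to\bar F(y)$ uniformly in $y$ as $S\to\infty$. This is Weyl's equidistribution theorem: it holds for polynomials in $y$ and its conjugate by rational independence, and for continuous $F$ by approximation.

In the time $s=\int(1+\epsilon)\,\dd\tau$, a stage has length at most $\pi/\nu$, and~\eqref{eq:y} reads $\dd y/\dd s=-\di\Lambda y+O(\nu)$. Divide the stage into windows of length $S$ and one shorter remainder. On each window, $y$ stays within $O(\nu S)$ of an orbit of $\de^{-\di\Lambda s}$, along which $\bar F$ is constant. The remainder contributes $O(\nu S)$ to~\eqref{eq:average}. Letting first $\nu\to0$ and then $S\to\infty$ proves~\eqref{eq:average}.

We apply~\eqref{eq:average} to finitely many functions below. We fix $\nu$ so small that its left-hand side is at most $n^{-5/2}$ in absolute value for each of them.

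\paragraph{The amplitudes change little during a cycle.}
Let $v=(\abs{b_k})_k$, so that $\norm v_2=r$. Let $v^{(i)}$ and $r_i$ be the values of $v$ and $r$ after $i$ cycles. The derivative of $\de^{\di\Lambda s}y$ with respect to $\tau$ has norm at most $\nu\norm{\Omega y}_2$. Over any interval, $v$ therefore changes by at most $\nu\int\norm{\Omega y}_2\,\dd\tau$.

The moves of one cycle contribute at most $\theta/n$ to this integral. A turn leaves $a$, and hence $r$, unchanged. Thus, $r\le r_i+\theta/n$ throughout cycle $i+1$. During a turn, $F=\norm{\Omega y}_2$ satisfies $F^2=\abs{\langle g_m,b\rangle}^2+\abs{\langle g_{m+1},b\rangle}^2$, so $\bar F\le cr/\sqrt n$ by Jensen's inequality. By~\eqref{eq:average} and $1+\epsilon\ge1-\eh$, the turn contributes at most $c(r/\sqrt n+n^{-5/2})$. Altogether,
\begin{equation}
 \|v-v^{(i)}\|_2\le c\Big(\frac{r_i}{\sqrt n}+\frac1n\Big)\qquad\text{throughout cycle }i+1. \label{eq:profile}
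\end{equation}

\paragraph{Growth of the infidelity.}
During move $m$, equation~\eqref{eq:y} gives
\[
 \frac{\dd}{\dd\tau}r^2=2\nu\epsilon\,q(y),\qquad q(y)=\operatorname{Re}\big(a\,b^\dagger g_m\big).
\]
Define the continuous functions
\[
 \lambda(y)=\mathcal E(g_m\circ v),\qquad F=q-\frac{\chi(q+\lambda)}{1-\eh^2}.
\]
Under random phases, $\lambda$ is constant and $q$ is distributed as $\abs a\sum_k(g_m\circ v)_k\cos\vartheta_k$. This variable has mean zero, and the value of $\ex$ at it is $\abs a\lambda\le\lambda$. Hence, $\bar F\le0$. On the other hand, the inequality in~\eqref{eq:chi} gives
\[
 (1+\epsilon)F\ge(1+\epsilon)q-(q+\lambda)=\epsilon q-\lambda .
\]
By~\eqref{eq:average}, the move increases $r^2$ by at most $2\nu\int\lambda\,\dd\tau+2n^{-5/2}$. By~\eqref{eq:profile},
\[
 \lambda\le\mathcal E(g_m\circ v^{(i)})+c\big(r_i/n+n^{-3/2}\big).
\]
Summing over the moves of the cycle and using~\eqref{eq:spread}, we obtain
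\[
 r_{i+1}^2\le r_i^2+2\mu r_i+c\,n^{-5/2},\qquad \mu=\frac\theta{n^{3/2}}\Big(\frac\gamma{\sqrt2}+\eta_K+\frac c{\sqrt n}\Big).
\]
Since $r_0=0$, induction gives $r_i\le i\mu+(ic\,n^{-5/2})^{1/2}$ for every error signal. At $i=n$, this becomes
\[
 \sqrt{nP}\le\theta\Big(\frac\gamma{\sqrt2}+\eta_K\Big)+c\,n^{-1/4}.
\]
As $d\to\infty$, we have $n/d\to1$, and so $\limsup_{d\to\infty}dP_{\mathrm{opt}}\le\theta^2(\gamma/\sqrt2+\eta_K)^2$. Letting $K\to\infty$ completes the proof of~\eqref{eq:exact}.

\end{document}
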